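# One bootstrap for every time-frequency statistic under arbitrarily nonstationary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a bootstrap that is valid for every statistic of a noisy oscillatory record in a prescribed frequency band. This covers the synchrosqueezing transform (SST), its variants, and any ridge extraction or window selection rule. The noise is a nonlinear causal process with $p>2$ moments and cumulative dependence of order $k^{-\chi}$. Its law may change arbitrarily from one sample to the next. Suppose filtering reduces $n$ samples to $d\asymp n^a$ coefficients, to which a vanishing Gaussian dither is added. We show that a consistent bootstrap exists if
$$a<\min\Big\{\frac{2\chi}{2\chi+1},\,1-\frac2p\Big\},$$
and that none exists if $a$ exceeds this value. With enough moments and a fixed dither, the minimax error is of order $\sqrt d\,n^{-\chi/(2\chi+1)}$, the same as for stationary Gaussian noise. From $a=1/2$ on, Gaussian bootstraps fail, and no method can estimate the noise law in total variation.

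## 1. Introduction

Uncertainty quantification (UQ) for nonlinear time-frequency (TF) analysis has so far proceeded one algorithm at a time. Yet a practitioner who applies the SST [4] also selects a window, applies a threshold and extracts curves. Each step changes the distribution of the reported quantity, and for most such pipelines no limit theory is available. In this paper we ask whether a single resampling scheme can calibrate all of them, and what it needs to assume about the noise.

The closest work is that of Wu and Zhou [24], which follows the analysis of the SST under Gaussian noise in [20]. They approximate the short-time Fourier transform (STFT) of general nonstationary noise by a Gaussian field. Under the further assumption of local stationarity, they propose a Gaussian time-varying autoregressive (tvAR) bootstrap based on [6]. Their guarantee is that the SSTs of the noise and of its replicate differ by $o_p(1)$ on fewer than $n^{1/5}$ frequencies. In that normalization the STFT of the noise is itself of order $n^{-1/4}$, so the guarantee does not calibrate a quantile. Other time series bootstraps are justified for particular classes of statistics under stationarity or local stationarity [9, 10, 11, 19]. Three challenges stand in the way of a general result.

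The first challenge is that Gaussian approximation is not accurate enough. Approximations for maxima [3] allow very large dimension, but concern one type of statistic. Couplings in Euclidean norm [13, 16] require $d=o(\sqrt n)$ at best. The sampling scheme of [24] puts $d\asymp\sqrt n$ degrees of freedom in the band of interest, and at this point the skewness of the noise becomes visible. Wider bands reveal higher cumulants.

The second challenge is that the noise law cannot be learned without smoothness in time. A natural response is the wild bootstrap [22, 15], which multiplies the observations by random weights. To reproduce all moments, the weights would need moments $0,1,1,1,\dots$. No random variable has even the first four of these, which limits multiplier schemes to third-order matching; see the recent discussion in [2].

The third challenge is that a replicate with the right unconditional law is not sufficient. Its conditional law, given one record, must assign nearly the right probability to any event fixed in advance. The event has no regularity, and the record contains an unknown signal.

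We make three contributions. First, we use the impossible multipliers formally, extend them to dependent data by a cluster expansion, and realize the resulting cumulants by a genuine probability law. The resulting bootstrap is valid for every statistic, needs no local stationarity, and does not reconstruct the signal (Theorem 5.1). Second, we prove that its bandwidth range and its rate are optimal, and that Gaussian schemes cannot attain them (Theorem 5.2 and Corollary 5.3). Third, we obtain calibrated tests and confidence regions for arbitrary TF pipelines, including at noise levels where signal and noise are comparable in the STFT (Corollary 5.4).

Several ideas are borrowed. Proving validity by separate bias and variance bounds is the pattern of subsampling [18]. The fact that producing samples can be easier than learning their law is the theme of [1]. Moment matching combined with Gaussian smoothing and Lindeberg's method appears in [25, 2]. The cluster formalism is that of polymer models [8].

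*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|_p$ is the $\mathcal L^p$ norm. A homogeneous polynomial is identified with its symmetric coefficient tensor, so linear forms are vectors and quadratic forms are matrices. We write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

## 2. Mathematical model

We observe
$$Y_i=f_i+\epsilon_i,\qquad i=1,\dots,n,\qquad n=dr,$$
where the integer $r$ is the factor by which the band of interest is oversampled. The sets $\{(b-1)r+1,\dots,br\}$, $b=1,\dots,d$, are called *frames*.

### 2.1. Adaptive harmonic model

We assume only that the signal is smooth at the scale of a frame.

**Assumption 2.1.** For an integer $J\ge1$ and some $\Lambda=\Lambda_n\ge0$, we have $f_i=F(i/r)$ with $F\in C^J(\mathbb R)$ and $\sup|F^{(J)}|\le\Lambda$.

*Example.* In [24], a signal $\sum_kA_k(u)\cos(2\pi\phi_k(u))$ following the adaptive harmonic model (AHM) is sampled at rate $\sqrt n$, and noise $\sigma_n\epsilon_i$ is added. There are finitely many components, and $A_k,A_k',\phi_k'$ are bounded. A fixed band corresponds to $r\asymp d\asymp\sqrt n$. After division by $\sigma_n$, Assumption 2.1 holds with $J=1$ and $\Lambda=O(1/\sigma_n)$. We need neither the number of components nor any separation of their frequencies.

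### 2.2. Non-stationary noise (NSN) model

Let $e_i$ be i.i.d. and let $\epsilon_i=\mathcal G_i(\dots,e_{i-1},e_i)$. Let $\epsilon_{i,k}'$ be obtained from $\epsilon_i$ by replacing $e_{i-k}$ with an independent copy. Following [23], set $\theta_p(k)=\sup_i\|\epsilon_i-\epsilon'_{i,k}\|_p$.

**Assumption 2.2.** $\mathbb E\epsilon_i=0$, and for some $p>2$, $\chi>0$ and $B>0$,
$$\theta_p(k)\le B(k+1)^{-\chi-1},\qquad k\ge0.$$

No relation between $\mathcal G_i$ and $\mathcal G_{i+1}$ is assumed. The noise may be discrete, and its covariance may be singular.

## 3. Algorithm

### 3.1. The filtered record

Fix $D\in\mathbb N$. A *filter bank* is a matrix $H\in\mathbb R^{d\times n}$, with columns $H_i$, such that
$$|H_{bi}|\le Dr^{-1/2}\,\mathbf 1\{|i-br|\le Dr\}.$$
The main example is an anti-aliasing filter followed by downsampling by $r$. Band-pass filters also qualify. So do the real and imaginary parts of a discrete STFT at finitely many frequencies, with window length and hop of order $r$.

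The TF analysis is performed on
$$W=HY+\delta Z,$$
where $Z\sim N(0,I_d)$ is an independent dither added by the analyst. Its level $\delta$ may tend to zero polynomially. Theorem 5.2(b) shows that it cannot be omitted altogether.

### 3.2. Time-frequency statistics

Let $V_W$ be the STFT of the downsampled record and $O_W$ its reassignment rule. The SST has the form
$$S_W(u,\xi)=\int V_W(u,\xi')\,g_\alpha\big(\xi-O_W(u,\xi')\big)\,d\xi',$$
where $g_\alpha$ is a kernel of resolution $\alpha$.

A *TF statistic* is any measurable function $T:\mathbb R^d\to\mathbb R$, chosen before seeing the data and evaluated at $W$. Examples are the maximum of $|S_W|$ for any resolution, threshold and grid, and the length or slope of an extracted ridge. Tuning parameters computed from $W$ are part of $T$.

## 4. Uncertainty quantification by bootstrapping

Let $P$ be the law of $H\epsilon+\delta Z$. A *bootstrap* is a probability measure $\hat P$ on $\mathbb R^d$ computed from $Y$. Its risk is
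$$\mathcal R(\hat P)=\sup_{f,\epsilon}\ \sup_{E}\ \mathbb E\big|\hat P(E)-P(E)\big|.$$
Here $(f,\epsilon)$ ranges over Assumptions 2.1 and 2.2, and $E$ ranges over all Borel subsets of $\mathbb R^d$.

### 4.1. Bootstrap the noise

To motivate the construction, consider independent centered summands $x_k$ and fictitious multipliers with moments $0,1,1,1,\dots$. Their cumulants are $0,1,1,-2,\dots$. The weighted sum therefore has formal conditional cumulants $0$, $\sum x_k^2$, $\sum x_k^3$, $-2\sum x_k^4$, and so on. Those of order three and higher are small, so a small perturbation of a Gaussian law can realize them.

Choose a block length $\ell$ and a small $\gamma>0$, and set
$$\rho=r/\ell,\quad \tau=n^{-\gamma},\quad K=\lceil4/\gamma\rceil,\quad \Gamma=8K(J+1),\quad L=2D+5,\quad \lambda=\delta^2/L.$$
We assume that $d\ge L$, $\rho\ge 4K\Gamma$ and $\tau^2\le\lambda/4$. The last two conditions hold for large $n$ in Theorem 5.1.

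*Step 1: blocks.* Let $I_k=((k-1)\ell,k\ell]\cap\{1,\dots,n\}$ for $1\le k\le N=\lceil n/\ell\rceil$. Let $b(k)$ be the frame containing $\max I_k$. For $h=k$, and for $1\le h<N$ with $|h-k|\le\Gamma/2-2$, put
$$X_{k,h}=\sum_{i\in I_k}H_i\,Y_{i+(h-k)\ell}\in\mathbb R^d.$$

*Step 2: clusters.* A tuple $\mathbf k=(k_1,\dots,k_j)\in\{1,\dots,N\}^j$, $j\le K$, is a *cluster* if its sorted entries have no gap larger than $\Gamma$. Repeated entries are allowed. Every tuple splits uniquely into maximal clusters, each with the inherited order.

For each cluster with $j\ge2$, choose indices $h_{m\iota}$, $m\le j$, $\iota\le J$, for which $X_{k_m,h_{m\iota}}$ is defined. Require them to be at distance at least $2$ from each other and from all entries of $\mathbf k$. A deterministic greedy choice works, since there are at least $\Gamma/2-2$ candidates and at most $3K(J+1)$ are excluded. Put
$$U_m=X_{k_m,k_m}-\sum_{\iota=1}^Jw_{m\iota}X_{k_m,h_{m\iota}},\qquad w_{m\iota}=\prod_{\iota'\ne\iota}\frac{k_m-h_{m\iota'}}{h_{m\iota}-h_{m\iota'}}.$$
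These Lagrange weights remove the signal up to an interpolation error. Define polynomials in $t\in\mathbb R^d$ by
$$\hat z(\mathbf k)=\prod_{m=1}^j\langle t,U_m\rangle\quad(j\ge2),\qquad \hat z(\mathbf k)=0\quad(j=1).$$

*Step 3: formal cumulants.* Let $z$ be any family assigning a homogeneous polynomial of degree $j$ to each cluster of length $j$. For a tuple $\mathbf k$, let $\mathsf m(\mathbf k)$ be the product of $z$ over its maximal clusters. Define
$$\mathsf c(\mathbf k)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{A\in\mathcal P}\mathsf m(\mathbf k_A),\qquad 
\kappa_{b,j}[z]=\sum_{\substack{\mathbf k\text{ cluster of length }j\\ b(\max\mathbf k)=b}}\mathsf c(\mathbf k),$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$.

For all families used below, $\kappa_b[z]=(\kappa_{b,j}[z])_{j\le K}$ involves only the $L$ coordinates $\mathcal C_b=\{b-D-2,\dots,b+D+2\}$. We read these modulo $d$, so that each coordinate lies in exactly $L$ of the sets $\mathcal C_b$.

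*Step 4: sampling.* Let $q$ be the $L$-fold product of the Gauss–Hermite rule for $N(0,1)$ with $K+1$ nodes. Given $\kappa=(\kappa_1,\dots,\kappa_K)$ in $L$ variables, define $g_\nu$ and $q_\kappa$ by
$$\exp\Big(\sum_{j=3}^K\frac{\kappa_j(t)}{\tau^jj!}\Big)=\sum_\nu g_\nu t^\nu,\qquad q_\kappa(x)=q(x)\sum_{|\nu|\le K}g_\nu\mathrm{He}_\nu(x).$$
Here $\mathrm{He}_\nu$ are the Hermite polynomials and $|\nu|$ is the degree. The rule is exact up to degree $2K+1$, and the Gaussian expectation of $\mathrm{He}_\nu(x)e^{\langle t,x\rangle}$ is $t^\nu e^{|t|^2/2}$. Hence $q_\kappa$ has mass one, mean zero, covariance $I$, and cumulants $\tau^{-j}\kappa_j$ for $3\le j\le K$.

Call $\kappa$ *admissible* if $\kappa_2\succeq-(\lambda/4)I$ and $q_\kappa\ge q/2$. In that case let $\pi(\kappa)$ be the law of
$$\kappa_1+G+\tau\vartheta,\qquad G\sim N\big(0,\kappa_2+(\lambda-\tau^2)I\big),\quad \vartheta\sim q_\kappa\ \text{ independent}.$$
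Otherwise set $\pi(\kappa)=\pi(0)$.

Let $Q[z]$ be the law of $\sum_{b=1}^d\zeta_b$, where the $\zeta_b\sim\pi(\kappa_b[z])$ are independent and placed on the coordinates $\mathcal C_b$. **The bootstrap is $\hat P=Q[\hat z]$.**

*Remark.* For fixed $\gamma$, $J$ and $D$, the cost is linear in $n$. The order $K$ is chosen for the proof, however, and the constant is very large. We make no claim about performance at moderate sample sizes.

### 4.2. Application to uncertainty quantification of SST

Given a candidate signal $f'$ and a TF statistic $T$, which may depend on $f'$, define
$$\hat{\mathsf p}(f')=\hat P\{w:T(Hf'+w)\ge T(W)\}.$$
Taking $f'=0$ and $T(w)=\max|S_w|$ gives a test for oscillation and a simultaneous noise threshold. Taking $T(w)=\max|S_w-S_{Hf'}|$ gives the confidence set $\{f':\hat{\mathsf p}(f')>\alpha_0\}$ at level $1-\alpha_0$. Its images are simultaneous confidence regions for the clean SST and for any other feature of the signal.

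## 5. Theoretical support

### 5.1. Guarantees of the bootstrap algorithm

Put $\omega=\Lambda\,\ell^{1/2}(\ell/r)^J$, which measures the signal left after Step 2. The proof of the main theorem is given in Sections SI.1 and SI.2.

**Theorem 5.1.** Suppose that, for some $\eta\in(0,1)$,
$$\ell/r+d(\ell^{-2\chi}+\omega^2)\le n^{-\eta},$$
and let $n^{-\gamma/2}\le\delta\le1$. The following bounds hold for large $n$ and every filter bank, with $C=C(p,\chi,B,D,J,\eta)$.

(a) If $nr^{-p/2}\le n^{-\eta}$ and $\gamma=\eta/(4p+20)$, then $\mathcal R(\hat P)\le Cn^{-3\gamma}$.

(b) If $p\ge48/\eta$ and $\gamma=\eta/16$, then
$$\mathcal R(\hat P)\le C\delta^{-2}\Big\{\sqrt{\ell/r}+\sqrt d\,(\ell^{-\chi}+\omega)\Big\}.$$

The term $\sqrt{\ell/r}$ is the error in estimating the noise in one frame. Although there are $d$ unrelated frames, it is not multiplied by $\sqrt d$. This is why no smoothing across time is needed.

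### 5.2. Optimality

Call a filter bank *low-pass* if all its entries are nonnegative and $H_{bi}\ge D^{-1}r^{-1/2}$ whenever $i$ lies in frame $b$. Normalized block sums are an example. The next theorem is proved in Section SI.3.

**Theorem 5.2.** Let $H$ be low-pass, $0\le\delta\le1$, $B\ge B_0(p)$, and let $d$ be sufficiently large. There is $c>0$, independent of $n$, such that every bootstrap $\check P$ satisfies the following, already for $f=0$.

(a) $\mathcal R(\check P)\ge c\min\{1,\sqrt d\,n^{-\chi/(2\chi+1)}\}$, even if the noise is restricted to be stationary and Gaussian.

(b) $\mathcal R(\check P)\ge c$ if $d\ge n^a$ for a fixed $a>1-2/p$. The same holds if $\delta=0$.

(c) If $\check P$ is symmetric about the origin, then $\mathcal R(\check P)\ge\frac12(1-e^{-cd/r})$, even for i.i.d. noise.

(d) $\sup\mathbb E\,\mathrm{TV}(\check P,P)\ge c\min\{1,\sqrt{d/r}\}$, where the supremum is over independent Gaussian noise with variances in $[1,2]$.

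Since $d\asymp r$ in [24], part (c) shows that the Gaussian tvAR bootstrap is not valid for all statistics in that regime. It may still be valid for particular ones. Part (d) does not contradict Theorem 5.1, because the event on which a bootstrap is wrong can depend on the data.

**Corollary 5.3.** Let $d\asymp n^a$, let $\Lambda$ grow at most polynomially, and put
$$a^*=\min\{2\chi/(2\chi+1),\,1-2/p\}.$$
If $0<a<a^*$ and $J$ is sufficiently large, then the choice $\ell=\lceil n^{1/(2\chi+1)}\rceil$, with $\gamma$ and $\delta$ as in Theorem 5.1, gives $\mathcal R(\hat P)\to0$ at a polynomial rate. In the setting of Theorem 5.2, no bootstrap is consistent if $a>a^*$. If $0<a<2\chi/(2\chi+1)$, $\delta>0$ is fixed, and $p,J$ are sufficiently large, then in that setting
$$\inf_{\check P}\mathcal R(\check P)\asymp\mathcal R(\hat P)\asymp\sqrt d\;n^{-\chi/(2\chi+1)}.$$

Thus, given enough moments, nonstationarity, non-Gaussianity and an unknown smooth signal cost only a constant factor.

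### 5.3. Validity of the resulting inference

Let $\mathsf p(f')$ be the oracle p-value, defined like $\hat{\mathsf p}(f')$ with $P$ in place of $\hat P$. Both corollaries are proved in Section SI.4.

**Corollary 5.4.** Write $\mathcal R=\mathcal R(\hat P)$. For every TF statistic, every $f'$ and every $\alpha_0\in(0,1)$,
$$\mathbb E|\hat{\mathsf p}(f')-\mathsf p(f')|\le3\mathcal R^{1/2},\qquad \mathbb P\{\hat{\mathsf p}(f)\le\alpha_0\}\le\alpha_0+4\mathcal R^{1/4}.$$
If $T(W)$ has no atoms, the last probability is also at least $\alpha_0-4\mathcal R^{1/4}$.

In the AHM example, suitable tuning gives $\mathcal R\to0$ whenever $p>4$, $\chi>1/2$, and $\sigma_n\ge n^{\varsigma}$ for some $\varsigma>\frac3{8\chi}-\frac14$.

For $\chi>1$, as assumed in [24], this covers every $\sigma_n\ge n^{1/8}$. In particular it covers the critical level $n^{1/4}$, at which the STFT of the noise no longer vanishes. For $\chi>3/2$ it also covers $\sigma_n=1$. By Theorem 5.2(b), consistency in this regime is impossible for $p<4$.

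## References

[1] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

[2] M. D. Cattaneo, R. P. Masini and W. G. Underwood. Higher-order Yurinskii coupling. arXiv:2611.41795.

[3] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 2013.

[4] I. Daubechies, J. Lu and H.-T. Wu. Synchrosqueezed wavelet transforms: an empirical mode decomposition-like tool. *Appl. Comput. Harmon. Anal.*, 2011.

[5] L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.

[6] X. Ding and Z. Zhou. Autoregressive approximations to nonstationary time series with inference and applications. *Ann. Statist.*, 2023.

[7] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.

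[8] C. Gruber and H. Kunz. General properties of polymer systems. *Comm. Math. Phys.*, 1971.

[9] C. Kirch and D. N. Politis. TFT-bootstrap: resampling time series in the frequency domain to obtain replicates in the time domain. *Ann. Statist.*, 2011.

[10] J.-P. Kreiss and E. Paparoditis. Bootstrapping locally stationary processes. *J. R. Stat. Soc. B*, 2015.

[11] J.-P. Kreiss, E. Paparoditis and D. N. Politis. On the range of validity of the autoregressive sieve bootstrap. *Ann. Statist.*, 2011.

[12] W. Liu and Z. Lin. Strong approximation for a class of stationary processes. *Stochastic Process. Appl.*, 2009.

[13] M. Liu, J. Yang and Z. Zhou. Wasserstein and convex Gaussian approximations for non-stationary time series of diverging dimensionality. Preprint.

[14] W. Liu, H. Xiao and W. B. Wu. Probability and moment inequalities under dependence. *Statist. Sinica*, 2013.

[15] E. Mammen. Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.*, 1993.

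[16] F. Mies and A. Steland. Sequential Gaussian approximation for nonstationary time series in high dimensions. arXiv:2203.03237.

[17] S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.*, 1979.

[18] D. N. Politis and J. P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.*, 1994.

[19] X. Shao. The dependent wild bootstrap. *J. Amer. Statist. Assoc.*, 2010.

[20] M. Sourisseau, H.-T. Wu and Z. Zhou. Asymptotic analysis of synchrosqueezing transform—toward statistical inference with nonlinear-type time-frequency analysis. *Ann. Statist.*, 2022.

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] C. F. J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Statist.*, 1986.

[23] W. B. Wu. Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA*, 2005.

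[24] H.-T. Wu and Z. Zhou. Uncertainty quantification of synchrosqueezing transform under complicated nonstationary noise. arXiv:2506.00779.

## SI. Proofs

### SI.1. Preparation

In this section and the next, $n$ is large and $\beta=\tau^4$. Under either part of Theorem 5.1,
$$\rho\ge\tau^{-10},\qquad \tau\le\delta^2\le1.$$
A star denotes probability or expectation over the resampling alone.

We first replace the data by bounded variables with finite range of dependence. Let $\epsilon_i^{(m)}=\mathbb E[\epsilon_i\mid e_{i-m},\dots,e_i]$, and let $\tilde X_{k,h}$ be $X_{k,h}$ with $\epsilon^{(\ell)}$ in place of $Y$. Put
$$\mu_{k,h}=\mathbb E\tilde X_{k,h}\mathbf 1\{|\tilde X_{k,h}|>\beta\},\qquad x_{k,h}=\tilde X_{k,h}\mathbf 1\{|\tilde X_{k,h}|\le\beta\}+\mu_{k,h},$$
and write $x_k=x_{k,k}$ and $\Pi=\sum_{k,h}\mathbb P(|\tilde X_{k,h}|>\beta)$.

Let $\mathbf e_k=(e_i:(k-1)\ell<i\le k\ell)$ for $0\le k\le N$, and set $b(0)=1$. Each $x_{k,h}$ is centered, is bounded by $2\beta$, and is a function of $(\mathbf e_{h-1},\mathbf e_h)$.

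The first lemma adapts arguments from [12, 14].

**Lemma SI.1.** For real coefficients $c=(c_i)$ and $m\ge1$,
$$\Big\|\sum_ic_i\epsilon_i^{(m)}\Big\|_p\le C|c|,\qquad\Big\|\sum_ic_i(\epsilon_i-\epsilon_i^{(m)})\Big\|_p\le C|c|m^{-\chi}.\tag{SI.1}$$
Moreover, $\|x_{k,h}\|_p\le C\rho^{-1/2}$, $\ \sum_{k,h}|\mu_{k,h}|^2\le C\Pi/\rho$, and
$$\Pi\le Cn\tau^p,\qquad \Pi\le C\tau^{-4p-1}\big(nr^{-p/2}+d\ell^{-2\chi}\big)+Cn^{-2}.\tag{SI.2}$$

*Proof.* Set $\epsilon_i^{(-1)}=0$. The increment
$$\epsilon_i^{(k)}-\epsilon_i^{(k-1)}=\mathbb E[\epsilon_i-\epsilon_{i,k}'\mid e_{i-k},\dots,e_i]$$
has $\mathcal L^p$ norm at most $\theta_p(k)$. For fixed $k$, these increments are reverse martingale differences in $i$. Burkholder's inequality and summation over $k$ give (SI.1).

Each $\tilde X_{k,h}$ has at most $L$ nonzero coordinates, so $\|\tilde X_{k,h}\|_p\le C\rho^{-1/2}$. This gives the bound on $x_{k,h}$, and the bound on $\mu_{k,h}$ follows by Cauchy–Schwarz. Since $\rho^{-1/2}/\beta\le\tau$, Markov's inequality gives the first part of (SI.2).

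For the second part we use the Fuk–Nagaev inequality [17]. For independent centered real $V_i$ and $y>0$,
$$\mathbb P\Big(\Big|\sum V_i\Big|>y\Big)\le C_py^{-p}\sum\mathbb E|V_i|^p+2\exp\Big(-c_py^2\Big/\sum\mathbb EV_i^2\Big).$$
Write $\epsilon^{(\ell)}$ as $\epsilon^{(1)}$ plus its increments between the levels $\min(2^s,\ell)$. At level $m$, cut $I_k$ into at most $2\ell/m$ consecutive pieces of length $m$, the last possibly shorter. The contribution of each piece has $\mathcal L^p$ norm at most $C(m/r)^{1/2}m^{-\chi}$. Pieces of the same parity are independent, and the variances sum to at most $C/\rho$.

Apply the inequality to each level, parity and coordinate, with $y=c\beta/\log n$. The exponential terms are negligible because $\beta^2\rho\ge\tau^{-2}$. The polynomial term is at most $Cy^{-p}\ell r^{-p/2}m^{p/2-p\chi-1}$, which is largest at $m=1$ or $m=\ell$. Summing over the levels and the $O(n/\ell)$ pairs $(k,h)$ gives
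$$\Pi\le C\beta^{-p}(\log n)^{p+1}\big(nr^{-p/2}+d\rho^{1-p/2}\ell^{-p\chi}\big)+Cn^{-2},$$
which implies the claim. ∎

We need four kinds of families.

- $\bar z$ is $\hat z$ computed from the $x_{k,h}$ in place of the $X_{k,h}$.
- $z^\circ(\mathbf k)=\prod_m\langle t,x_{k_m}\rangle$ for every cluster, including those of length one.
- For $0\le k\le N$, $z^{(k)}$ equals $z^\circ$ on clusters with largest entry at most $k$, and equals $\bar z$ on the others.
- For a cluster $\mathbf c$ with largest entry $k$, $z^{\mathbf c}$ is $z^{(k)}$ with its value set to zero on all clusters within distance $\Gamma$ of $\mathbf c$.

The key property of Step 2 is
$$\mathbb E\bar z(\mathbf k)=\mathbb Ez^\circ(\mathbf k).\tag{SI.3}$$
For length one, both sides vanish. Otherwise expand the product. Any term containing an auxiliary vector $x_{k_m,h_{m\iota}}$ has mean zero, since that vector is centered and independent of all other factors. Note also that $\bar z(\mathbf k)$ and $z^\circ(\mathbf k)$ depend only on the $\mathbf e_h$ within distance $\Gamma/2-1$ of $\mathbf k$.

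Let $s_k^2=\sum|x_{k',h}|^2$, summed over all pairs with $|k'-k|\le(K+1)\Gamma$. Then $s_k\le C\beta$. For each family above, $\mathsf c(\mathbf k)$ is a bounded linear combination of products of $j$ linear forms. The $m$-th form is in turn a bounded linear combination of the $\langle t,x_{k_m,h}\rangle$. Hence, if all entries of $\mathbf k$ are within $(K+1)\Gamma$ of $k$,
$$|\mathsf c(\mathbf k)|\le Cs_k^j.\tag{SI.4}$$

If $\max\mathbf c=k$, the families $z^{(k-1)}$ and $z^{\mathbf c}$ differ from $z^{(k)}$ on boundedly many clusters, all near $k$. For $z$ equal to either of them, therefore,
$$|\kappa_{b,j}[z]-\kappa_{b,j}[z^{(k)}]|\le C\beta^j\,\mathbf 1\{|b-b(k)|\le1\}.\tag{SI.5}$$

Call $\kappa$ *regular* if $\kappa_2\succeq-C\tau^2I$ and $|\kappa_j|\le C\tau^{j+1}$ for $j\ge3$. For large $n$, a regular $\kappa$ is admissible.

**Lemma SI.2.** There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Cn^{-3}$ on which, for every $b$, we have $\sum_{k:b(k)=b}s_k^2\le C$ and $\kappa_b[z]$ is regular for all the families above.

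*Proof.* Let $\mathcal I=\{k'>k:b(k')=b\}$. By definition, $\kappa_{b,2}[z^{(k)}]$ is the sum of $\bar z(k_1,k_2)$ over clusters with largest entry in $\mathcal I$. By (SI.3) and the 1-dependence of the $x_k$, its mean is $\mathrm{cov}(\sum_{k'\in\mathcal I}x_{k'})$ plus a boundary term of size $O(1/\rho)$.

Both this sum and $\sum_{b(k)=b}s_k^2$ have $O(\rho)$ terms. Each term is bounded by $C\beta^2$ and has first absolute moment $O(1/\rho)$. The terms split into boundedly many classes of independent variables. By Bernstein's inequality, either sum deviates from its mean by more than $\tau^2$ with probability at most
$$C\exp(-c\tau^4/\beta^2)=C\exp(-c\tau^{-4}).$$

Let $\mathcal E$ be the event that no such deviation occurs for any $b$ or $k$. On $\mathcal E$, the bound on $\kappa_{b,2}$ follows for $z^{(k)}$, and for $z^{\mathbf c}$ by (SI.5). For $j\ge3$, (SI.4) gives
$$|\kappa_{b,j}|\le C\beta^{j-2}\sum_{b(k)=b}s_k^2\le C\tau^{4j-8}\le C\tau^{j+1}.\qquad∎$$

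Write $\mathcal D(Q'\|Q)=\int(dQ'/dQ-1)^2dQ$, and put
$$\mathfrak d(\kappa,\kappa')=\delta^{-2}|\kappa_2-\kappa_2'|+\sum_{j=3}^K\tau^{-j}|\kappa_j-\kappa_j'|.$$

**Lemma SI.3.** There is $c_0>0$ with the following property. If $\kappa$ is regular, $\kappa_1=\kappa_1'=0$ and $\mathfrak d(\kappa,\kappa')\le c_0$, then
$$\mathcal D\big(\pi(\kappa')\,\|\,\pi(\kappa)\big)\le C\,\mathfrak d(\kappa,\kappa')^2.$$

*Proof.* At each of the finitely many nodes, $q_\kappa/q$ is a fixed polynomial in the $\tau^{-j}\kappa_j$ that equals one at the origin. Thus, for small $c_0$, $\kappa'$ is admissible and $\mathcal D(q_{\kappa'}\|q_\kappa)\le C\mathfrak d^2$.

Let $\Sigma,\Sigma'\succeq(\lambda/2)I$ be the covariances of the Gaussian parts. Their divergence is $\prod_i(1-u_i^2)^{-1/2}-1$, where the $u_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'-I$. This is also at most $C\mathfrak d^2$. Finally, $1+\mathcal D$ is multiplicative over product measures, and $\mathcal D$ does not increase under a measurable map. ∎

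### SI.2. Proof of Theorem 5.1

Fix a Borel set $E$, and let $\bar P$ be the law of $\sum_kx_k+\delta Z$. We bound the bias of $Q[\bar z](E)$, then its variance, and then the effect of returning to the actual data.

**Lemma SI.4 (bias).** $\ |\mathbb E\,Q[\bar z](E)-\bar P(E)|\le C/n$.

*Proof.* Write $\equiv$ for equality of power series in $t$ up to degree $K$, and put
$$M[z]=1+\sum_{j=1}^K\frac1{j!}\sum_{\mathbf k\in\{1,\dots,N\}^j}\mathsf m(\mathbf k).$$
If a tuple has a gap larger than $\Gamma$, the formal moments of all its subtuples factor across that gap. Its formal cumulant then vanishes, exactly as for independent random variables. The moment–cumulant relation therefore gives $M[z]\equiv\exp(\sum_{b,j}\kappa_{b,j}[z]/j!)$. When all $\kappa_b[z]$ are admissible, it follows that
$$\int e^{\langle t,w\rangle}Q[z](dw)\equiv e^{\delta^2|t|^2/2}M[z].\tag{SI.6}$$

Fix $k\ge1$. For a cluster $\mathbf c$ of length $j_1$ with largest entry $k$, let $y_{\mathbf c}=(z^\circ(\mathbf c)-\bar z(\mathbf c))/j_1!$. There are boundedly many such clusters, and
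$$M[z^{(k)}]-M[z^{(k-1)}]\equiv\sum_{\mathbf c}y_{\mathbf c}\,M[z^{\mathbf c}].\tag{SI.7}$$
Indeed, a tuple of length $j$ contributes to the left side only if one of its maximal clusters has largest entry $k$. This cluster $\mathbf c$ is unique, and its positions can be chosen in $\binom j{j_1}$ ways. The remaining entries form an arbitrary tuple at distance greater than $\Gamma$ from $\mathbf c$.

We now turn (SI.7) into a statement about probabilities. Work on $\mathcal E$, and let $z$ be any family appearing in (SI.7). For $|b-b(k)|\le1$, write $\kappa=\kappa_b[z^{(k)}]$ and $\Delta\kappa=\kappa_b[z]-\kappa$. In law, $\zeta_b$ is the sum of two independent parts,
$$\Big[\kappa_1+N\big(0,\kappa_2+(\lambda-2\tau^2)I\big)\Big]+\Big[\Delta\kappa_1+N(0,\Delta\kappa_2+\tau^2I)+\tau\vartheta\Big],$$
where $\vartheta\sim q_{\kappa_b[z]}$. Both covariances are positive definite, by regularity and (SI.5).

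Consequently $Q[z]$ is the law of an independent sum $R+V_z$, where the law of $R$ does not depend on $z$. The vector $R$ has an independent summand $N(0,\delta^2I_d/2)$. The vector $V_z$ lives on at most $3L$ coordinates, and $\mathbb E^*|V_z|^j\le C\tau^j$ for $j\le K+1$.

Let $M_z$ be the moment generating function of $V_z$. Multiply (SI.7) by $e^{\delta^2|t|^2/2}$, use (SI.6), and divide by the moment generating function of $R$. This gives
$$M_{z^{(k)}}-M_{z^{(k-1)}}\equiv\sum_{\mathbf c}y_{\mathbf c}M_{z^{\mathbf c}}.$$
The function $\varphi(v)=\mathbb P^*(R+v\in E)$ satisfies $|\partial^\nu\varphi|\le C\delta^{-|\nu|}$, because of the Gaussian summand. Truncate the last identity at degree $K$, replace $t$ by $\nabla$, and apply it to $\varphi$ at zero. Since $|y_{\mathbf c}|\le C\tau^{j_1}$, Taylor's formula yields
$$Q[z^{(k)}](E)-Q[z^{(k-1)}](E)=\sum_{\mathbf c}\Psi_{\mathbf c}+O\big((\tau/\delta)^{K+1}\big)\quad\text{on }\mathcal E,$$
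where
$$\Psi_{\mathbf c}=y_{\mathbf c}(\nabla_v)\,Q[z^{\mathbf c}](E-v)\big|_{v=0}.$$
The remainder is $O(n^{-2})$, since $\tau/\delta\le\tau^{1/2}$ and $K\ge4/\gamma$.

Every $Q[z]$ has a Gaussian factor $N(0,\delta^2I_d/2)$, whether or not its parameters are admissible. So $\Psi_{\mathbf c}$ is defined and bounded by $C$ on the whole probability space. The polynomial $y_{\mathbf c}$ and the family $z^{\mathbf c}$ depend on disjoint sets of innovations, and $\mathbb Ey_{\mathbf c}=0$ by (SI.3). Hence $\mathbb E\Psi_{\mathbf c}=0$. Taking expectations and summing over $k$ gives
$$|\mathbb EQ[\bar z](E)-\mathbb EQ[z^\circ](E)|\le C/n.$$

For $z^\circ$, all formal cumulants of order at least two vanish. Thus $Q[z^\circ]$ is the conditional law of
$$\sum_kx_k+N\big(0,(\delta^2-L\tau^2)I_d\big)+\tau\sum_b\vartheta_b,\qquad\vartheta_b\sim q.$$
Replace the $\vartheta_b$ one at a time by standard Gaussian vectors. Their first $K$ moments agree, so each replacement costs $O((\tau/\delta)^{K+1})$. After averaging over the innovations, the resulting law is $\bar P$. ∎

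**Lemma SI.5 (variance).** We have
$$\mathrm{var}\,Q[\bar z](E)\le C\delta^{-4}\mathcal V+Cn^{-2}$$
with $\mathcal V=\beta^2$. If $p\ge8$ and $d^{8/p}\le\rho$, the same bound holds with $\mathcal V=1/\rho$.

*Proof.* Take an independent copy $(\mathbf e_k')$ of the innovation blocks. Let $\Phi=Q[\bar z](E)$. Let $\Phi_k$ and $s_k'$ be the values of $\Phi$ and $s_k$ after $\mathbf e_k$ is replaced by $\mathbf e_k'$. The Efron–Stein inequality [7] states that
$$\mathrm{var}\,\Phi\le\tfrac12\sum_{k=0}^N\mathbb E(\Phi-\Phi_k)^2.$$

The replacement changes boundedly many formal cumulants, all in the frames with $|b-b(k)|\le1$. By (SI.4), it changes $\kappa_{b,j}$ by at most $C\beta^{j-2}(s_k^2+s_k'^2)$ for $j\ge2$, while $\kappa_{b,1}$ remains zero. Hence
$$\mathfrak d\le C\delta^{-2}(s_k^2+s_k'^2)\le c_0.$$
On $\mathcal E$, Lemma SI.3 shows that the joint law of these at most three $\zeta_b$ changes by a divergence of at most $C\delta^{-4}(s_k^4+s_k'^4)$.

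Under the original resampling law, define
$$v_b=\mathrm{var}^*\,\mathbb P^*\Big(\sum_{b'}\zeta_{b'}\in E\ \Big|\ \zeta_{b-1},\zeta_b,\zeta_{b+1}\Big),$$
omitting indices outside $\{1,\dots,d\}$. By Cauchy–Schwarz,
$$(\Phi-\Phi_k)^2\le C\delta^{-4}v_{b(k)}(s_k^4+s_k'^4)\quad\text{on }\mathcal E.$$
For $b$ in one residue class modulo 3, the conditioning triples are independent. The centered conditional probabilities are then projections of one indicator onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_bv_b\le3/4$, whatever the set $E$. Therefore
$$\mathrm{var}\,\Phi\le C\delta^{-4}\,\mathbb E\max_b\sum_{k:b(k)=b}(s_k^4+s_k'^4)+Cn^{-2}.$$

The Bernstein argument of Lemma SI.2 applies equally to the $s_k'$, and gives $\mathbb E\max_b\sum_{b(k)=b}(s_k^2+s_k'^2)\le C$. Since $s_k,s_k'\le C\beta$, the first claim follows.

If $p\ge8$, each inner sum of fourth powers has mean $O(1/\rho)$. By Burkholder's inequality on the independent classes, its centered $\mathcal L^{p/4}$ norm is $O(\rho^{-3/2})$. The expected maximum is thus $O(\rho^{-1}+d^{4/p}\rho^{-3/2})$, which gives the second claim. ∎

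**Lemma SI.6 (return to the data).** Let $\mathcal S^2=d(\ell^{-2\chi}+\omega^2)+\Pi$. Then
$$\mathrm{TV}(P,\bar P)+\mathbb E\,\mathrm{TV}(\hat P,Q[\bar z])\le C\big(\delta^{-2}\mathcal S+\beta^{-2}\mathcal S^2+n^{-1}\big).$$

*Proof.* Let $\mathcal E'$ be the event that no $\tilde X_{k,h}$ is truncated. Its complement has probability at most $\Pi$. On $\mathcal E'$,
$$H\epsilon-\sum_kx_k=H(\epsilon-\epsilon^{(\ell)})-\sum_k\mu_{k,k}.$$
The first term has $\mathcal L^2$ norm at most $C\sqrt d\,\ell^{-\chi}$, by (SI.1). In the second, each coordinate receives $O(\rho)$ terms, so its norm is at most $C\sqrt\Pi$. Shifting $\delta Z$ by $v$ changes its law by at most $|v|/\delta$ in total variation. Hence $\mathrm{TV}(P,\bar P)\le\Pi+C\mathcal S/\delta$.

Next, let $U$ be a vector from Step 2, and let $\bar U$ be its counterpart in $\bar z$. On $\mathcal E'$, $U-\bar U$ equals a sum $\Delta U$ of three terms:

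- a signal term, at most $C\ell r^{-1/2}\Lambda\rho^{-J}=C\rho^{-1/2}\omega$ by the Lagrange remainder formula;
- a term in $\epsilon-\epsilon^{(\ell)}$, of $\mathcal L^2$ norm at most $C\rho^{-1/2}\ell^{-\chi}$;
- a bounded linear combination of nearby $\mu_{k,h}$.

Define $\Delta U$ by this sum on the whole probability space. Let $\Delta_b^2=\sum|\Delta U|^2$, summed over the $O(\rho)$ vectors that enter $\kappa_b$. Since $N/\rho\le2d$, we have $\mathbb E\sum_b\Delta_b^2\le C\mathcal S^2$. The event
$$\mathcal E\cap\mathcal E'\cap\{\max_b\Delta_b\le\beta\}$$
therefore fails with probability at most $C(n^{-3}+\beta^{-2}\mathcal S^2)$.

On this event all $U$ and $\bar U$ are bounded by $C\beta$. Telescope each product, bound $j-2$ of its factors by $C\beta$, and apply Cauchy–Schwarz to the remaining two. With Lemma SI.2, this gives
$$|\kappa_{b,j}[\hat z]-\kappa_{b,j}[\bar z]|\le C\beta^{j-2}\Delta_b,\qquad j\ge2.$$
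Hence $\mathfrak d(\kappa_b[\bar z],\kappa_b[\hat z])\le C\delta^{-2}\Delta_b\le c_0$. The Kullback–Leibler divergence is at most $\mathcal D$ and is additive over $b$. By Lemma SI.3 and Pinsker's inequality,
$$\mathrm{TV}(\hat P,Q[\bar z])\le C\delta^{-2}\Big(\sum_b\Delta_b^2\Big)^{1/2}.$$
Taking expectations completes the proof. ∎

*Proof of Theorem 5.1.* Lemmas SI.4–SI.6 are uniform in $E$, $f$ and $\epsilon$. Together they give
$$\mathcal R(\hat P)\le C\big\{\delta^{-2}(\mathcal S+\mathcal V^{1/2})+\beta^{-2}\mathcal S^2+n^{-1}\big\}.$$

In case (a), $n^{-\eta}=\tau^{4p+20}$, so the second bound in (SI.2) gives $\mathcal S^2\le C\tau^{19}$. With $\mathcal V=\tau^8$ and $\delta^{-2}\le\tau^{-1}$, the right side is $O(\tau^3)$.

In case (b), the first bound in (SI.2) gives $\Pi\le Cn^{-2}$. Since $n^{-\eta}=\tau^{16}$, we have $\mathcal S\le C\beta^2$, and so $\beta^{-2}\mathcal S^2\le C\mathcal S$. Also $d^{8/p}\le n^\eta\le\rho$, so we may take $\mathcal V=1/\rho$. The terms of order $n^{-1}$ are absorbed into $\rho^{-1/2}$. ∎

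### SI.3. Proof of Theorem 5.2

We use two facts. First, suppose that two noise models have data laws $\mathbb P_0,\mathbb P_1$ and target laws $P_0,P_1$. Integrating the triangle inequality against $\min(d\mathbb P_0,d\mathbb P_1)$ gives
$$\mathcal R(\check P)\ge\tfrac12\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}\,\mathrm{TV}(P_0,P_1).\tag{SI.8}$$
Second, let $\Sigma_0,\Sigma_1$ be positive definite, and let $u_i$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_1-I$. By [5, Theorem 1.1],
$$\frac1{100}\le\frac{\mathrm{TV}\big(N(0,\Sigma_0),N(0,\Sigma_1)\big)}{\min\{1,(\sum u_i^2)^{1/2}\}}\le\frac32.\tag{SI.9}$$

Let $\mathcal B$ be the set of multiples of $2D+2$ in $\{1,\dots,d\}$, so that $|\mathcal B|\ge cd$. In every model below, the $W_b$ with $b\in\mathcal B$ are independent.

*(a)* Let $m=\min\{r,\lfloor n^{1/(2\chi+1)}\rfloor\}$ and $\Delta=c_1\sqrt{m/n}$, with $c_1$ small. For standard Gaussian $e_i$, compare
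$$\epsilon_i=e_i\qquad\text{and}\qquad\epsilon_i=e_i+\frac\Delta m\sum_{k=0}^{m-1}e_{i-k}.$$
Both satisfy Assumption 2.2, because $\Delta\le m^{-\chi}$. Their covariance matrices differ on $O(nm)$ entries, each by $O(\Delta/m)$. By (SI.9),
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\Delta\sqrt{n/m}\le1/2.$$

The variance of $W_b$ is bounded under the first model. Under the second, it increases by at least
$$\frac{2\Delta}m\sum_{k=0}^{m-1}\sum_iH_{bi}H_{b,i-k}\ge\frac{2\Delta}{m}\sum_{k=0}^{m-1}\frac{r-k}{D^2r}\ge\frac\Delta{D^2}.$$
Applying (SI.9) to the coordinates in $\mathcal B$ gives $\mathrm{TV}(P_0,P_1)\ge c\sqrt d\,\Delta=cc_1\sqrt{m/r}$. Now (SI.8) proves (a).

*(b)* Compare i.i.d. standard Gaussian noise with the same noise plus independent spikes. Each spike equals $\pm n^{1/p}$ with probability $1/(2n)$ for each sign, and is zero otherwise. The $p$-th moments are bounded, and
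$$1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge(1-1/n)^n\ge1/4.$$
With probability at least $1/e$, exactly one spike occurs. It shifts some coordinate of $W$ by at least $D^{-1}n^{1/p}r^{-1/2}$, which is a positive power of $n$ when $a>1-2/p$. The event $\{\max_b|w_b|>\log n\}$ then shows that $\mathrm{TV}(P_0,P_1)\ge1/e-o(1)$, and (SI.8) applies.

If $\delta=0$, start instead from i.i.d. signs, so that $P_0$ has finite support. For the second model, multiply each sign by $u$ with probability $1/n$. For all but finitely many $u\in(1,2)$, a record with exactly one altered sample is mapped outside the support of $P_0$. Apply (SI.8) again.

*(c)* Take i.i.d. centered exponential noise. Then
$$\mathbb EW_b^3=2\sum_iH_{bi}^3\ge cr^{-1/2},\qquad\mathbb EW_b^6\le C.$$
By Cauchy–Schwarz with the test function $w^3$, the squared Hellinger distance between the laws of $W_b$ and $-W_b$ is at least $c/r$. Hellinger affinities multiply over $b\in\mathcal B$. Hence some Borel set $E$ satisfies $P(E)-P(-E)\ge1-e^{-cd/r}$. A symmetric bootstrap gives $E$ and $-E$ the same probability, so on one of them its expected error is at least half this amount.

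*(d)* For $\mathbf v\in\{0,1\}^{\mathcal B}$, take independent Gaussian noise with variance $1+c_1\mathbf v_br^{-1/2}$ on frame $b\in\mathcal B$ and variance one elsewhere. By the Varshamov–Gilbert bound, there are at least $2^{|\mathcal B|/8}$ such vectors with pairwise Hamming distance at least $|\mathcal B|/8$.

The corresponding data laws have pairwise Kullback–Leibler divergence at most $Cc_1^2|\mathcal B|$. Changing $\mathbf v_b$ changes $\mathrm{var}(W_b)$ by at least $c_1D^{-2}r^{-1/2}$, and does not affect the other coordinates in $\mathcal B$. By (SI.9), the target laws are pairwise separated in total variation by $c\min\{1,\sqrt{d/r}\}$. For small $c_1$ and large $d$, Fano's inequality [21, Chapter 2] gives the claim. ∎

### SI.4. Proofs of Corollaries 5.3 and 5.4

*Proof of Corollary 5.3.* With the stated $\ell$,
$$\ell/r\asymp d\ell^{-2\chi}\asymp n^{a-2\chi/(2\chi+1)},\qquad nr^{-p/2}\asymp n^{1-(1-a)p/2}.$$
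Both exponents are negative when $a<a^*$. Since $\ell/r$ is then a negative power of $n$, we have $\omega\le\ell^{-\chi}$ for large $J$. The upper bounds follow from Theorem 5.1, and the lower bounds from Theorem 5.2(a) and (b). ∎

*Proof of Corollary 5.4.* Let $\mathsf F(x)=P\{w:T(Hf'+w)\ge x\}$, and define $\hat{\mathsf F}$ in the same way from $\hat P$. Let $x_1,\dots,x_{m-1}$ be the $i/m$-quantiles of $T(Hf'+w)$ under $P$.

By monotonicity, $\sup|\hat{\mathsf F}-\mathsf F|$ is at most $1/m$ plus the largest bootstrap error on the $2(m-1)$ deterministic events $\{T\ge x_i\}$ and $\{T>x_i\}$. Taking $m=\lceil\mathcal R^{-1/2}\rceil$ gives
$$\mathbb E\sup|\hat{\mathsf F}-\mathsf F|\le1/m+2(m-1)\mathcal R\le3\mathcal R^{1/2}.$$
Evaluating at $T(W)$ proves the first bound.

At the true signal, $\mathbb P\{\mathsf p(f)\le x\}\le x$ for $x\in[0,1]$, with equality if $T(W)$ has no atoms. By Markov's inequality, $|\hat{\mathsf p}(f)-\mathsf p(f)|$ exceeds $\mathcal R^{1/4}$ with probability at most $3\mathcal R^{1/4}$. The two bounds on the level follow.

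In the AHM example, take $\ell=\lceil n^{1/(4\chi)+\eta'}\rceil$ with $\eta'>0$ small. Then
$$\ell/r\asymp n^{\frac1{4\chi}-\frac12+\eta'},\quad d\ell^{-2\chi}\asymp n^{-2\chi\eta'},\quad d\omega^2=O\big(n^{\frac3{4\chi}-\frac12-2\varsigma+3\eta'}\big),\quad nr^{-p/2}\asymp n^{1-p/4}.$$
Under the stated conditions all four exponents are negative, so Theorem 5.1(a) applies. ∎
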